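\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{On the Conditioning of Invertible Neural Networks\\ for an Elliptic Coefficient-to-Solution Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error analysis of Jin, Zhou and Zou for operator approximation by invertible neural networks (INNs) assumes that the operator is bi-Lipschitz. We ask whether a choice of norms can secure this for their test problem, the map from $u$ to the solution of $-\nabla\cdot(u\nabla y)=1$ with zero boundary values. We work in dimension at least two, on a class of domains that includes cubes and balls. We prove that the map is not bi-Lipschitz near any positive polynomial coefficient, whatever the output norm, if the input space lies between a Gevrey space of order greater than one and the distributions. The Gevrey threshold is sharp: on the ball, near a constant coefficient, the map is almost isometric between two Hilbert spaces of analytic functions. We then consider coefficients in a ball of $W^{s,\infty}$, a worst-case input distribution, and linear encoders whose norms are polynomial in $1/\epsilon$. The least condition number of an INN with reconstruction and latent errors at most $\epsilon$ is then $\epsilon^{-1/s+o(1)}$, with depth and latent dimension unrestricted. The upper bound rests on a stability estimate which, for coefficients bounded in $H^1$ on Lipschitz domains, raises the H\"older exponent $1/6$ of Bonito et al.\ to the optimal value $1/2$.
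\end{abstract}

\section{Introduction}

An invertible neural network (INN) represents a map and its inverse with one set of parameters. In coupling-based architectures \cite{Dinh} both directions are explicit, so a single network can serve as a surrogate for a forward problem and as a solver for the inverse problem \cite{Ardizzone}. The stability of such a network $\Phi$ is measured by the product $\kappa(\Phi)=L_\Phi L_{\Phi^{-1}}$ of its two Lipschitz constants, which we call its condition number. When these constants are large, invertibility can be lost in floating point arithmetic \cite{Behrmann}.

Universality of coupling-based INNs was proved by Teshima et al.\ \cite{Teshima}. The effect of Lipschitz bounds on expressivity has been studied mostly for probability distributions \cite{Koehler,Verine,Iske}. Jin, Zhou and Zou \cite{JZZ} gave approximation rates for bi-Lipschitz maps. They also combined INNs with principal component analysis (PCA), following \cite{Bhattacharya}, to approximate bi-Lipschitz operators between Hilbert spaces. The bi-Lipschitz hypothesis also appears in the discretization theory of Furuya et al.\ \cite{Furuya}. The test problem in \cite[Section 4]{JZZ} is the map $F:u\mapsto y$ defined by
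\begin{equation}\label{eq:pde}
-\nabla\cdot(u\nabla y)=1\quad\text{in }D,\qquad y=0\quad\text{on }\partial D.
\end{equation}
There the PCA coordinates are weighted in order to bring $F$ close to the bi-Lipschitz setting, and it is noted that the available stability estimates are only of H\"older type. Weighting is a change of norms. It is therefore natural to ask whether some choice of norms makes $F$ bi-Lipschitz, and if not, how much the best choice can achieve.

In this work, we answer both questions, for the domains and reference coefficients in Assumption \ref{ass}. Theorem \ref{thm:no} shows that no output norm makes $F$ locally bi-Lipschitz when the input space lies between a Gevrey space of order greater than one and the distributions. This covers the Sobolev, H\"older and Besov spaces on $D$. The restriction on the order is needed: Theorem \ref{thm:yes} gives Hilbert spaces of analytic functions on the ball in which $F$ is almost isometric near a constant. The negative result comes from a chain of oscillating perturbations that passes back and forth between two nearby coefficients. Each round trip changes the amplitude by one power of the frequency, and the output norm cancels from the resulting inequality.

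We then apply the chain to INN operator approximation, for coefficients in a ball of $W^{s,\infty}(D)$. Theorem \ref{thm:main} shows that one coupling block attains accuracy $\epsilon$ uniformly with $\kappa(\Phi)=O(\epsilon^{-1/s})$. It also gives one input distribution for which the exponent $1/s$ cannot be lowered, even for mean-square accuracy. The lower bound holds for every architecture, every latent dimension and all linear encoders of polynomially bounded norm. Accuracy here refers to the reconstruction errors and the latent residuals, see \eqref{eq:error}.

The recovery of $u$ from $y$ has a long history \cite{Richter,Alessandrini}. For smooth data, the $L^2$ error in $u$ is bounded by the $H^2$ error in $y$ \cite{NGW}. The linearized problem is not elliptic, and the consequences of this kind of degeneracy are studied in \cite{Bal,NP}. Instability results, such as \cite{KRS} for general smoothing operators and \cite{LinLin} for a parabolic analogue of \eqref{eq:pde}, concern prescribed norms. We know of no earlier result for \eqref{eq:pde} that allows every output norm. For coefficients bounded in $H^1$, Bonito et al.\ \cite{Bonito} bounded the $L^2$ error in $u$ by the $H^1$ error in $y$ to the power $1/6$ on Lipschitz domains, and to the power $1/2$ under additional smoothness. Their method also underlies the finite element analysis in \cite{JinZhou}. By truncating their test function, we obtain the exponent $1/2$ on every bounded Lipschitz domain (Lemma \ref{lem:stab}).

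There are three further sections. Section \ref{sec:map} constructs the chain and rules out the bi-Lipschitz property. Section \ref{sec:inn} determines the optimal growth of the condition number. Section \ref{sec:example} presents the analytic example.

\section{The coefficient-to-solution map}\label{sec:map}

In this section, we study $F$ itself, in the following setting.

\begin{assumption}\label{ass}
The set $D\subset\R^n$, $n\ge2$, is a bounded connected Lipschitz domain with a uniform exterior ball condition, and $\partial D$ is real analytic near at least one point. The reference coefficient $u_0$ is a polynomial that is positive on $\overline D$.
\end{assumption}

The unit square with $u_0\equiv2$, used in \cite{JZZ}, is an example. The exterior ball condition is needed only for Theorem \ref{thm:main}(i).

For a bounded, uniformly positive coefficient $u$ with $y=F(u)\in H_0^1(D)$, let
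\[
A_u\eta=-\nabla\cdot(u\nabla\eta),\qquad V_uh=\nabla\cdot(h\nabla y).
\]
The inverse $A_u^{-1}$ is taken with zero boundary values. If $\|th\|_{L^\infty}<\inf u$, the Neumann series gives
\begin{equation}\label{eq:neumann}
F(u+th)=\sum_{l\ge0}t^lz_l,\qquad z_0=y,\quad z_{l+1}=A_u^{-1}\nabla\cdot(h\nabla z_l),\qquad
\|\nabla z_l\|_{L^2}\le\Big(\frac{\|h\|_{L^\infty}}{\inf u}\Big)^l\|\nabla y\|_{L^2}.
\end{equation}
In particular $F'(u)=A_u^{-1}V_u$ is bounded from $L^\infty(D)$ to $H^1_0(D)$.

For $\sigma,\rho>0$ we use the norms
\[
\|h\|_{\sigma,\rho}=\sum_{\alpha\in\mathbb N_0^n}\frac{\rho^{|\alpha|}}{(\alpha!)^\sigma}\|\partial^\alpha h\|_{L^\infty(D)},
\]
and we write $\G^\sigma$ for the Banach space of smooth functions with finite norm $\|h\|_{\G^\sigma}=\|h\|_{\sigma,1}$. It contains the polynomials. For $\sigma\ge1$ these norms are submultiplicative, by the Leibniz rule.

A function has \emph{Gevrey order} $\gamma$ if locally $|\partial^\alpha h|\le C^{|\alpha|+1}(\alpha!)^\gamma$. For $\gamma>1$, this class contains the analytic functions and nonzero functions with arbitrarily small support. It is preserved by products, differentiation, composition and integration in a parameter. Moreover, the flow of a vector field of Gevrey order $\gamma$ has the same order, jointly in time, initial point and parameters \cite{Komatsu}.

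\subsection{Construction}

The construction has three steps:
\begin{itemize}
\item[(i)] show that the range of $F$ contains line segments in many compactly supported directions;
\item[(ii)] find a coefficient $u_1$ near $u_0$ and a phase $\phi$ that is constant along $\nabla F(u_0)$ but not along $\nabla F(u_1)$;
\item[(iii)] build functions $h_j$ of frequency $\omega$ and amplitude $O(\omega^{-j})$ with $F'(u_0)h_j\approx F'(u_1)h_{j+1}$.
\end{itemize}

Choose coordinates $x=(x',x_n)$ so that $\partial D$ is analytic near $0\in\partial D$, with outward normal $e_n$ at $0$. For $\delta>0$, define the nonempty open set
\[
\Omega_\delta=\{x\in D:\ |x|<3\delta,\ |x'|<x_n+\delta\}.
\]
For step (i) we read \eqref{eq:pde} as a transport equation for the coefficient, as in \cite{Richter}.

\begin{lemma}\label{lem:transport}
Let $u$ be a polynomial that is positive on $\overline D$, and let $y=F(u)$. For all small $\delta>0$ there is a linear map $S_u:C_c^\infty(\Omega_\delta)\to C^\infty(\overline D)$ such that
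\begin{equation}\label{eq:S}
V_uS_ur=S_uV_ur=r,\qquad \|S_ur\|_{C^k}\le C_k\|r\|_{C^k}\quad(k\ge0).
\end{equation}
Further, let $1<\gamma<\sigma$, let $Q\subset\Omega_\delta$ be compact, and let $r,\eta\in\G^\gamma$ be supported in $Q$. Then:
\begin{itemize}
\item[\rm(a)] $\|S_ur\|_{\G^\sigma}\le C\|r\|_{\G^\gamma}$, with $C$ independent of $r$;
\item[\rm(b)] for small $|t|$ there is $w_t\in\G^\sigma$ with $F(u+tw_t)=y+t\eta$, and $w_t\to S_uA_u\eta$ in $\G^\sigma$ as $t\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The solution of a Dirichlet problem with analytic coefficients and data is analytic in the interior and across analytic parts of the boundary \cite{MN}. Thus $y$ extends analytically to a neighborhood of $0$. Hopf's lemma gives $\partial_ny(0)<0$, while $\nabla_{x'}y(0)=0$. Take $\delta$ so small that on the ball $|x|\le10\delta$ we have $|\nabla_{x'}y|<-\partial_ny$, and all points of $D$ in this ball satisfy $x_n\le|x'|/2$.

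Let $z=y$, or $z=y+t\eta$ with $|t|$ so small that the inequality for the gradient persists. For $|x|<3\delta$, let $X(\tau)$ solve
\[
\dot X=-\nabla z(X)/\partial_nz(X),\qquad X(0)=x.
\]
Then $\dot X_n=-1$ and $|\dot X'|<1$. Hence $|X(\tau)|<9\delta$ for $0\le\tau\le4\delta$, and $X_n(4\delta)<-\delta$. For $r\in C_c^\infty(\Omega_\delta)$, the method of characteristics shows that
\begin{equation}\label{eq:char}
w(x)=\int_0^{4\delta}\frac{r}{\partial_nz}(X(\tau))\exp\Big(-\int_0^\tau\frac{\Delta z}{\partial_nz}(X(\tau'))\,{\rm d}\tau'\Big){\rm d}\tau
\end{equation}
solves $\nabla\cdot(w\nabla z)=r$ for $|x|<3\delta$. If $|x'|\ge x_n+\delta$, the same inequality holds along $X$, so $w(x)=0$. The remaining points of $D$ in this ball satisfy $|x'|\le2\delta$ and $|x_n|\le\delta$. Therefore, within $D$, the function $w$ vanishes for $|x|>\sqrt5\,\delta$, and its extension by zero is smooth on $\overline D$.

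For $z=y$, call this extension $S_ur$. Differentiating \eqref{eq:char} gives the bounds in \eqref{eq:S}, and uniqueness along characteristics gives $S_uV_ur=r$. If $r$ has Gevrey order $\gamma$, then so does $w$, and hence $S_ur\in\G^\sigma$. Assertion (a) now follows from the closed graph theorem and \eqref{eq:S} with $k=0$.

For (b), let $w_t$ be the extension obtained with $z=y+t\eta$ and $r=A_u\eta$. Formula \eqref{eq:char} has Gevrey order $\gamma$ jointly in $(t,x)$. Thus $\partial_tw_t$ is bounded in $\G^\sigma$ for small $|t|$, and $w_t\to w_0=S_uA_u\eta$. Finally, $u+tw_t$ is positive for small $|t|$, and
\[
-\nabla\cdot\big((u+tw_t)\nabla(y+t\eta)\big)=1+tA_u\eta-tA_u\eta=1.\qedhere
\]
\end{proof}

The next lemma carries out step (ii). We write $y_i=F(u_i)$, and $A_i,V_i,S_i$ for the operators associated with $u_i$, $i=0,1$.

\begin{lemma}\label{lem:phase}
There is a polynomial $v$ such that $u_1=u_0+\tau v$ has the following property for all small $\tau>0$. For every $\delta>0$ there are an open ball $U$ with $\overline U\subset\Omega_\delta$ and a real function $\phi$, analytic near $\overline U$, such that
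\begin{equation}\label{eq:phase}
\nabla\phi\cdot\nabla y_0=0\quad\text{and}\quad\nabla\phi\cdot\nabla y_1\ne0\quad\text{everywhere on }\overline U.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:transport} to $u_0$ with some small $\delta_0$. Since $n\ge2$ and $\nabla y_0\neq0$ in $\Omega_{\delta_0}$, there is $\eta\in C_c^\infty(\Omega_{\delta_0})$ with $\nabla y_0\wedge\nabla\eta\not\equiv0$. We have $\eta=F'(u_0)S_0A_0\eta$. If a polynomial $v$ is uniformly close enough to $S_0A_0\eta$, then $\nabla y_0\wedge\nabla F'(u_0)v\ne0$ in $L^1(D)$. By \eqref{eq:neumann}, $\nabla y_0\wedge\nabla y_1\not\equiv0$ for all small $\tau>0$.

This wedge product is analytic in the connected set $D$, so it is nonzero at some $x_*\in\Omega_\delta$. Choose $\xi$ with $\xi\cdot\nabla y_0(x_*)=0$ and $\xi\cdot\nabla y_1(x_*)\ne0$. Straightening the analytic vector field $\nabla y_0$ near $x_*$ gives an analytic first integral $\phi$ with $\nabla\phi(x_*)=\xi$. A small ball $U$ about $x_*$ then satisfies \eqref{eq:phase}.
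\end{proof}

Once $u_1$ is chosen, we fix $\delta$ so that Lemma \ref{lem:transport} applies to both $u_0$ and $u_1$, and then we fix $U$ and $\phi$. We also fix $1<\beta<\gamma$ and a nonzero real function $a\in C_c^\infty(U)$ of Gevrey order less than $\beta$. Step (iii) uses geometric optics expansions \cite{Lax}, with remainder bounds of the kind known for Gevrey symbols \cite{BK}.

\begin{lemma}\label{lem:chain}
For every integer $m\ge1$ and every $\omega\ge1$, there are real functions $h_0,\dots,h_{m+1}$ and $\eta_0,\dots,\eta_m$ in $\G^\gamma$, supported in $\operatorname{supp}a$, with
\[
h_0=a\cos(\omega\phi),\qquad h_{m+1}=0,
\]
and with the following properties. For $0\le j\le m$, let $r_j=A_0\eta_j-V_0h_j$ and $r_j'=A_1\eta_j-V_1h_{j+1}$. Then
\begin{equation}\label{eq:size}
\|h_j\|_{C^k}\le C_{k,m}\,\omega^{k-j},\qquad\|\eta_j\|_{C^k}\le C_{k,m}\,\omega^{k-j-2},\qquad\|r_j\|_{L^\infty}+\|r_j'\|_{L^\infty}\le C_m\,\omega^{-m},
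\end{equation}
and, with $C$ independent of $j$, $m$ and $\omega$,
\begin{equation}\label{eq:gevrey}
\|r_j\|_{\G^\gamma}+\|r_j'\|_{\G^\gamma}\le(Cm^\beta)^{m+2}\,\omega^{-m}\exp(C\omega^{1/\gamma}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell_i=u_i|\nabla\phi|^2$ and $\ell=\ii\nabla\phi\cdot\nabla y_1$. By \eqref{eq:phase}, these functions do not vanish on $\overline U$, and
\[
e^{-\ii\omega\phi}A_ie^{\ii\omega\phi}=\omega^2\ell_i+\omega M_i+A_i,\qquad
e^{-\ii\omega\phi}V_0e^{\ii\omega\phi}=V_0,\qquad
e^{-\ii\omega\phi}V_1e^{\ii\omega\phi}=\omega\ell+V_1,
\]
where $M_0,M_1$ are first-order differential operators with analytic coefficients. Set $a_0^0=a$, $a_k^0=0$ for $k\ge1$, $a^j_0=0$ for $j\ge1$, and $b^j_{-1}=b^j_{-2}=0$. For $k=0,1,\dots$ and all $j\ge0$, define $b_k^j$ and $a_{k+1}^{j+1}$ by
\begin{align}
\ell_0b_k^j&=V_0a_k^j-M_0b_{k-1}^j-A_0b_{k-2}^j,\label{eq:rec1}\\
\ell\,a_{k+1}^{j+1}&=\ell_1b_k^j+M_1b_{k-1}^j+A_1b_{k-2}^j-V_1a_k^{j+1}.\label{eq:rec2}
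\end{align}
These functions are supported in $\operatorname{supp}a$. Induction on $k$ shows that $a_k^j=b_k^j=0$ for $j>k$. Let
\[
h_j=\operatorname{Re}\Big(e^{\ii\omega\phi}\sum_{k=0}^m\omega^{-k}a_k^j\Big),\qquad
\eta_j=\operatorname{Re}\Big(e^{\ii\omega\phi}\sum_{k=0}^{m-1}\omega^{-k-2}b_k^j\Big).
\]
Then $h_0$ and $h_{m+1}$ are as stated. By \eqref{eq:rec1} and \eqref{eq:rec2}, the residuals $r_j$ and $r_j'$ have the form $\omega^{-m}\operatorname{Re}(e^{\ii\omega\phi}c)$, where $c$ equals
\[
M_0b^j_{m-1}+A_0b^j_{m-2}-V_0a^j_m+\omega^{-1}A_0b^j_{m-1}
\quad\text{and}\quad
M_1b^j_{m-1}+A_1b^j_{m-2}-V_1a^{j+1}_m+\omega^{-1}A_1b^j_{m-1},
\]
respectively. This proves \eqref{eq:size}.

Now we track the dependence on $m$. For $1\le\rho'<\rho\le2$,
\[
\|\partial_iw\|_{\beta,\rho'}\le\sup_{k\ge1}k^\beta(\rho'/\rho)^k\,\|w\|_{\beta,\rho}\le C(\rho-\rho')^{-\beta}\|w\|_{\beta,\rho}.
\]
Since $\beta>1$, multiplication by a function analytic near $\overline U$ is bounded in these norms on functions supported in $U$, uniformly in $\rho\in[1,2]$.

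Let $W_k=\{a_k^j,b_{k-1}^j:j\ge0\}$ and $W_{-1}=\{0\}$. Substitute \eqref{eq:rec1} for $b_k^j$ in \eqref{eq:rec2}. Each element of $W_{k+1}$ is then a sum of at most three first-order operators applied to elements of $W_k$, and one second-order operator applied to an element of $W_{k-1}$. The operators come from a fixed finite list and have analytic coefficients. With $\rho_k=2-k/(m+1)$ and $\lambda_k=\max_{w\in W_k}\|w\|_{\beta,\rho_k}$, it follows that
\[
\lambda_{k+1}\le Cm^\beta\lambda_k+Cm^{2\beta}\lambda_{k-1}\qquad(0\le k<m).
\]
Since $\lambda_0=\|a\|_{\beta,2}<\infty$, we get $\lambda_k\le C(Cm^\beta)^k$ for $k\le m$. One more step, to the radius $\rho_{m+1}=1$, gives $\|c\|_{\gamma,1}\le\|c\|_{\beta,1}\le(Cm^\beta)^{m+2}$.

Last, $\phi$ is real and analytic. Cauchy's estimate on polydiscs of radius a small multiple of $|\alpha|/(\omega+|\alpha|)$ therefore gives $|\partial^\alpha e^{\ii\omega\phi}|\le(C\omega)^{|\alpha|}+(C|\alpha|)^{|\alpha|}$ on $U$. Using $\sum_kx^k/(k!)^\gamma\le\exp(\gamma x^{1/\gamma})$ for $x\geq0$, we obtain
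\[
\sum_\alpha(\alpha!)^{-\gamma}\|\partial^\alpha e^{\ii\omega\phi}\|_{L^\infty(U)}\le\exp(C\omega^{1/\gamma}).
\]
Submultiplicativity yields \eqref{eq:gevrey}, and also $h_j,\eta_j\in\G^\gamma$.
\end{proof}

Since $\nabla\phi\ne0$ on $U$, integration by parts shows that
\begin{equation}\label{eq:h0}
\|h_0\|^2_{L^2}\to\tfrac12\|a\|^2_{L^2}>0\qquad\text{as }\omega\to\infty.
\end{equation}

\subsection{Failure of the bi-Lipschitz property}

We can now prove the first main theorem. Nothing is assumed about the output norm.

\begin{theorem}\label{thm:no}
Let Assumption \ref{ass} hold and let $\sigma>1$. Let $\X$ be a normed space with continuous inclusions $\G^\sigma\subset\X\subset\mathcal D'(D)$. Let $B$ be an open ball of $\G^\sigma$ with center $u_0$ and radius less than $\min_{\overline D}u_0$. Let $\Y$ be any normed space of functions containing $F(B)-F(B)$. Then there are no finite constants $L_+,L_-$ such that, for all $u,\tilde u\in B$,
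\[
\|F(u)-F(\tilde u)\|_\Y\le L_+\|u-\tilde u\|_\X\quad\text{and}\quad\|u-\tilde u\|_\X\le L_-\|F(u)-F(\tilde u)\|_\Y.
\]
\end{theorem}

\begin{proof}
Suppose that such constants exist, and let $\kappa=L_+L_-\ge1$. Choose $u_1\in B$ by Lemma \ref{lem:phase}, and take $1<\beta<\gamma<\sigma$. Let $\eta\in\G^\gamma$ be supported in $\operatorname{supp}a$. Apply the two inequalities to the curves of Lemma \ref{lem:transport}(b) through $u_1$ and $u_0$, divide by $|t|$, and let $t\to0$. This shows that $\eta\in\Y$ and
\[
\|S_0A_0\eta\|_\X\le L_-\|\eta\|_\Y\le\kappa\|S_1A_1\eta\|_\X.
\]
Take $\eta=\eta_j$ from Lemma \ref{lem:chain}, with $m=\lceil\omega^{1/\gamma}\rceil$. By \eqref{eq:S},
\[
S_0A_0\eta_j=h_j+S_0r_j,\qquad S_1A_1\eta_j=h_{j+1}+S_1r_j'.
\]
For this $m$, the right side of \eqref{eq:gevrey} is at most $(C\omega^{\beta/\gamma-1})^m$. Lemma \ref{lem:transport}(a) and the inclusion $\G^\sigma\subset\X$ give
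\[
\|h_j\|_\X\le\kappa\|h_{j+1}\|_\X+\kappa(C\omega^{\beta/\gamma-1})^m,\qquad 0\le j\le m.
\]
Since $h_{m+1}=0$, iteration yields
\begin{equation}\label{eq:decay}
\|h_0\|_\X\le(m+1)\kappa\,(C\kappa\,\omega^{\beta/\gamma-1})^m.
\end{equation}
As $\omega\to\infty$, this decays faster than every power of $\omega$.

On the other hand, the unit ball of $\X$ is a pointwise bounded family of functionals on the Fr\'echet space of smooth functions supported in $\overline U$. By the Banach--Steinhaus theorem, there are $k$ and $C$ with $|\int h\psi|\le C\|h\|_\X\|\psi\|_{C^k}$ for all $h\in\X$ and all such $\psi$. The choice $h=\psi=h_0$, together with \eqref{eq:h0}, gives $\|h_0\|_\X\ge c\,\omega^{-k}$ for large $\omega$. This contradicts \eqref{eq:decay}.
\end{proof}

\begin{remark}
In the Sobolev scale, the single perturbation $h_0$ already shows a loss of one derivative. It cannot exclude other norms, because an output norm can be defined so that $F'(u_0)$ is an isometry. The chain shows that no norm serves both $u_0$ and $u_1$. The theorem concerns an infinite-dimensional set of coefficients. On a bounded, uniformly positive subset of a fixed finite-dimensional space of smooth coefficients, $F$ is bi-Lipschitz from $L^2$ to $H^1$, by \eqref{eq:neumann} and Lemma \ref{lem:stab} below. So there is no conflict with the experiments in \cite{JZZ}, which use a fixed number of modes.
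\end{remark}

\section{INN operator approximation}\label{sec:inn}

Now we quantify the obstruction for approximations of $F$. Fix an integer $s\ge1$ and $0<\varrho<\min_{\overline D}u_0$, and let
\[
K=\{u\in W^{s,\infty}(D):\ \|u-u_0\|_{W^{s,\infty}}\le\varrho\}.
\]

\subsection{Encoders and decoders}

A \emph{model} consists of a latent dimension $d$, bounded linear encoders $E_\X:L^2(D)\to\R^d$ and $E_\Y:H_0^1(D)\to\R^d$, decoders $R_\X,R_\Y:\R^d\to L^2(D)$ that are $1$-Lipschitz, and a bi-Lipschitz bijection $\Phi$ of $\R^d$. The space $H_0^1(D)$ carries the full $H^1$ norm. The \emph{gain} of the model is $\max(\|E_\X\|,\|E_\Y\|)$. Its \emph{error} at $u\in K$, with $y=F(u)$, is
\begin{equation}\label{eq:error}
e(u)=\max\big\{\|R_\X E_\X u-u\|_{L^2},\ \|R_\Y E_\Y y-y\|_{L^2},\ |\Phi(E_\X u)-E_\Y y|,\ |\Phi^{-1}(E_\Y y)-E_\X u|\big\}.
\end{equation}
The forward surrogate $R_\Y\circ\Phi\circ E_\X$ and the inverse surrogate $R_\X\circ\Phi^{-1}\circ E_\Y$ then have $L^2$ errors at most $2e(u)$.

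Weighted PCA is the basic example. For $L^2$-orthonormal modes $\varphi_j$ and weights $w_j>0$, the encoder is $Eh=(w_j\langle h,\varphi_j\rangle)_{j\le d}$ and the decoder is $R\xi=\sum_jw_j^{-1}\xi_j\varphi_j$. Multiplying all weights on one side by a common factor does not affect $\kappa(\Phi)$, and we normalize by $\min_jw_j=1$. The gain is then at most the largest weight. The last two terms of \eqref{eq:error} correspond to the weighted residuals in the training loss of \cite[Section 4]{JZZ}.

\subsection{Stability estimate}

The upper bound needs a stability estimate that remains sharp on domains with corners. We use the test function of \cite{Bonito}, with $y$ replaced by a truncation of $y$.

\begin{lemma}\label{lem:stab}
Let $D$ be any bounded Lipschitz domain, and let $u,\tilde u$ be measurable with values in $[\lambda,\Lambda]\subset(0,\infty)$. If $g=(\tilde u-u)/u$ belongs to $H^1(D)$, then
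\[
\|g\|_{L^2}^2\le C(D,\lambda,\Lambda)\,\|g\|_{H^1}\,\|F(\tilde u)-F(u)\|_{H^1}.
\]
\end{lemma}

\begin{proof}
Let $y=F(u)\ge0$ and $\eta=F(\tilde u)-y$. We first recall why
\begin{equation}\label{eq:pos}
y(x)\ge c\,\dist(x,\partial D)^2,
\end{equation}
a bound also used in \cite{Bonito}. Let $r=\dist(x,\partial D)$, and let $\zeta\in C_c^\infty(B_r(x))$ equal one on $B_{r/2}(x)$, with $|\nabla\zeta|\le C/r$. Testing \eqref{eq:pde} with $\zeta^2/(y+\tau)$, $\tau>0$, gives $\int\zeta^2/(y+\tau)\le\int u|\nabla\zeta|^2$. Let $\tau\to0$. By Jensen's inequality, the mean of $y$ over $B_{r/2}(x)$ is at least $cr^2$. The weak Harnack inequality \cite[Theorem 8.18]{GT} bounds this mean by $Cy(x)$, which proves \eqref{eq:pos}.

For $\psi\in H_0^1(D)$, the two weak formulations give $\int gu\nabla y\cdot\nabla\psi=-\int\tilde u\nabla\eta\cdot\nabla\psi$. Fix $\tau>0$, let $\chi=\min(1,y/\tau)$, and take $\psi=g\chi$. Both $g\chi$ and $g^2\chi$ belong to $H_0^1(D)$, since $g$ is bounded. We have
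\[
g\nabla(g\chi)=\tfrac12\nabla(g^2\chi)+\tfrac12g^2\nabla\chi,\qquad\nabla y\cdot\nabla\chi=\tau|\nabla\chi|^2.
\]
Testing \eqref{eq:pde} with $g^2\chi$, we arrive at
\[
\frac12\int_Dg^2\chi+\frac\tau2\int_Dug^2|\nabla\chi|^2=-\int_D\tilde u\,\nabla\eta\cdot(\chi\nabla g+g\nabla\chi).
\]
Young's inequality absorbs the term with $g\nabla\chi$, so that
\[
\int_{\{y\ge\tau\}}g^2\le C\big(\|\eta\|_{H^1}\|g\|_{H^1}+\tau^{-1}\|\eta\|_{H^1}^2\big).
\]
On a Lipschitz domain, the integral of $|w|$ over the boundary strip of width $t$ is at most $Ct\|w\|_{W^{1,1}}$. By \eqref{eq:pos}, applying this to $w=g^2$ gives
\[
\int_{\{y<\tau\}}g^2\le C_1\sqrt\tau\,\|g\|_{L^2}\|g\|_{H^1}.
\]
We may assume $g\neq0$. Choose $\sqrt\tau=\|g\|_{L^2}/(2C_1\|g\|_{H^1})$ and add the last two bounds. With $Z=\|\eta\|_{H^1}\|g\|_{H^1}/\|g\|_{L^2}^2$, the result is $1\le C(Z+Z^2)$. Hence $Z\ge c>0$.
\end{proof}

\begin{remark}
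If in addition $u$ and $\tilde u$ are bounded in $H^1(D)$, Lemma \ref{lem:stab} gives
\[
\|u-\tilde u\|_{L^2}\le C\|F(u)-F(\tilde u)\|_{H^1}^{1/2}.
\]
Under Assumption \ref{ass} the exponent is optimal. Indeed, $\tilde u=u_0+\omega^{-1}h_0$ is bounded in $H^1$, and its $L^2$ distance from $u_0$ has order $\omega^{-1}$. But $F(\tilde u)-y_0=\omega^{-1}A_{\tilde u}^{-1}(\cos(\omega\phi)V_0a)$ is $O(\omega^{-2})$ in $H^1$, because $\cos(\omega\phi)V_0a$ is $O(\omega^{-1})$ in $H^{-1}$.
\end{remark}

\subsection{Optimal growth of the condition number}

A model with positive error says nothing about infinitesimal perturbations, and an encoder with large gain can magnify the remainder of a linearization. We therefore replace derivatives by high-order difference formulas along polynomial curves. Fix $u_1$ as in Lemma \ref{lem:phase}, with $\|u_1-u_0\|_{W^{s,\infty}}\le\varrho/2$, and let $h_j,\eta_j$ be given by Lemma \ref{lem:chain}.

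\begin{lemma}\label{lem:curves}
For each $m\ge1$ there are $c_m\in(0,1]$ and $C_m$ such that the following holds for all $\omega\ge1$, with $t_j=c_m\omega^{j-s}$. We have $u_0+t_0h_0\in K$. For $0\le j\le m$, there are polynomials $P_j$ and $Z_j$ in $t$ of degree at most $m$, with values in $C^\infty(\overline D)$ and $H_0^1(D)$ respectively, such that $P_j(0)=Z_j(0)=0$, $P_j'(0)=h_j$, $Z_j'(0)=\eta_j$, and
\begin{align}
u_0+P_j(t)&\in K,&\|F(u_0+P_j(t))-y_0-t\eta_j\|_{H^1}&\le C_mt\,\omega^{-m}&&(0\le t\le t_j),\label{eq:curve0}\\
u_1+th_{j+1}&\in K,&\|F(u_1+th_{j+1})-y_1-Z_j(t)\|_{H^1}&\le C_mt\,\omega^{-m}&&(0\le t\le t_{j+1}).\label{eq:curve1}
\end{align}
\end{lemma}

\begin{proof}
Let $P_j(t)=\sum_{l=1}^mt^lw_l$, where $w_1=h_j$ and $w_{l+1}=-S_0\nabla\cdot(w_l\nabla\eta_j)$. This is well defined because $\eta_j$ is supported in $U$. By \eqref{eq:S}, \eqref{eq:size} and induction, $\|w_l\|_{C^k}\le C_{k,m}\omega^{k-lj}$. For $0\le t\le t_j$, it follows that $\|t^lw_l\|_{C^s}\le C_{s,m}c_m$. Hence $u_0+P_j(t)$ belongs to $K$ if $c_m$ is small. The other two memberships follow from \eqref{eq:size} in the same way.

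Expanding in powers of $t$ gives
\[
-\nabla\cdot\big((u_0+P_j(t))\nabla(y_0+t\eta_j)\big)-1=tr_j-t^{m+1}\nabla\cdot(w_m\nabla\eta_j).
\]
The right side is bounded uniformly by $Ct(\omega^{-m}+\omega^{-ms-j})$. The energy estimate yields \eqref{eq:curve0}.

Next apply \eqref{eq:neumann} with $u=u_1$ and $h=h_{j+1}$, and let $Z_j(t)=t\eta_j+\sum_{l=2}^mt^lz_l$. Then $z_1-\eta_j=-A_1^{-1}r_j'$ is $O(\omega^{-m})$ in $H^1$. For small $c_m$ and $0\le t\le t_{j+1}$, the tail $\sum_{l>m}t^lz_l$ has $H^1$ norm at most $C(t\omega^{-j-1})^{m+1}\le Ct\omega^{-ms}$. This proves \eqref{eq:curve1}.
\end{proof}

The matching upper and lower bounds now follow.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(i)] There is $C$ such that, for every $\epsilon\in(0,1)$, some model of gain at most one satisfies
\[
\sup_{u\in K}e(u)\le\epsilon\qquad\text{and}\qquad\kappa(\Phi)\le C\epsilon^{-1/s}.
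\]
Here $\Phi$ is one affine coupling block whose subnetworks are ReLU networks.
\item[\rm(ii)] There is a probability measure $\mu$ on $K$ with the following property. For all $N\ge0$ and $\theta>0$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, every model with gain at most $\epsilon^{-N}$ and $\int_Ke(u)^2\,{\rm d}\mu\le\epsilon^2$ satisfies
\[
\kappa(\Phi)\ge\epsilon^{-1/s+\theta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) First, $\|\nabla F(u)\|_{L^\infty}\le C$ for $u\in K$. Indeed, if $B_{r_0}(x_0)$ is an exterior ball, then $C(r_0^{-k}-|x-x_0|^{-k})$ is a supersolution of \eqref{eq:pde} for all $u\in K$, when $k$ and $C$ are large. Hence $0\le F(u)\le C\dist(\cdot,\partial D)$, and the scaled interior gradient estimate \cite[Theorem 8.32]{GT} proves the claim. For $u,\tilde u\in K$, we obtain
\begin{equation}\label{eq:two}
c\,\|u-\tilde u\|_{L^2}^{1+1/s}\le\|F(u)-F(\tilde u)\|_{H^1}\le C\|u-\tilde u\|_{L^2}.
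\end{equation}
The right inequality is the energy estimate. The left one follows from Lemma \ref{lem:stab}, the $W^{1,\infty}$ bound on $u$, and the interpolation inequality $\|h\|_{H^1}\le C\|h\|_{L^2}^{1-1/s}\|h\|_{H^s}^{1/s}$.

The set $F(K)$ is compact in $H_0^1(D)$. Choose a maximal $\epsilon^{1+1/s}$-separated subset $\{y^i=F(u^i)\}$. Take orthonormal systems of a common length $k$, in $L^2(D)$ and in $H_0^1(D)$, whose spans contain the $u^i$ and the $y^i$ respectively. Let $G_\X,G_\Y$ be the coefficient maps into $\R^k$. By \eqref{eq:two}, the map $G_\X u^i\mapsto G_\Y y^i$ is $C$-Lipschitz, and its inverse is $C\epsilon^{-1/s}$-Lipschitz.

Kirszbraun's theorem extends both maps to $\R^k$ with the same constants. We project their values onto a large ball, multiply by a slowly varying cutoff, mollify, and interpolate on a fine uniform simplicial mesh. This gives continuous piecewise affine maps $f$ and $g$ that match the data to any prescribed tolerance. Their Lipschitz constants are at most $L_1=C\ge1$ and $L_2=C\epsilon^{-1/s}\ge1$. They have finitely many pieces, so they are ReLU networks \cite{Arora}.

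We use Klee's doubling construction \cite{Klee}, with a scaling similar to that of \cite{MMMR}. On $\R^k\times\R^k$, define the affine coupling block $\Phi(z,x)=(z',x')$ by
\[
z'=L_1z+f(x),\qquad x'=L_2^{-1}\big(x-g(z')\big).
\]
Its inverse is $x=L_2x'+g(z')$, $z=L_1^{-1}(z'-f(x))$. These formulas give $L_\Phi\le4L_1$ and $L_{\Phi^{-1}}\le4L_2$. Let
\[
E_\X u=(0,G_\X u),\qquad E_\Y y=(G_\Y y,0),\qquad R_\X(z,x)=G_\X^*x,\qquad R_\Y(z',x')=G_\Y^*z'.
\]
For a small enough tolerance, $e(u^i)\le\epsilon$ for all $i$. For every $u\in K$ there is $i$ with $\|F(u)-y^i\|_{H^1}\le\epsilon^{1+1/s}$, and then $\|u-u^i\|_{L^2}\le C\epsilon$ by \eqref{eq:two}. Consequently
\[
e(u)\le C\big(L_1\epsilon+L_2\epsilon^{1+1/s}\big)\le C\epsilon.
\]
Replacing $\epsilon$ by $\epsilon/C$ proves (i).

\smallskip
(ii) Let $T_{m,\omega}\subset K$ consist of $u_0+t_0h_0$ and the points
\[
u_0+P_j(lt_j/m),\qquad u_1+(lt_{j+1}/m)h_{j+1},\qquad0\le j,l\le m.
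\]
It contains $u_0$ and $u_1$, and has at most $2(m+1)^2+1$ elements. Let $\mu$ be the mixture of the uniform distributions on the sets $T_{m,2^\nu}$, for integers $m,\nu\ge1$, with weights proportional to $2^{-m}\nu^{-2}$.

Choose $\vartheta\in(0,\frac12)$ with $(1-\vartheta)^2/s>1/s-\theta$. Put $M=4Ns+1$ and fix an integer $m>M/\vartheta$. The constants below may depend on these choices, but not on $\epsilon$ or on the model. For small $\epsilon$, choose $\omega=2^\nu$ with
\[
\omega\le\epsilon^{-(1-\vartheta)/s}<2\omega.
\]
The mean-square bound implies $e\le\epsilon':=C\nu\epsilon$ on $T=T_{m,\omega}$. Note that $\epsilon'\omega^s\le C\nu\epsilon^\vartheta\to0$ as $\epsilon\to0$. It suffices to show that $\kappa:=\kappa(\Phi)\le\omega^{1-\vartheta}$ is impossible for small $\epsilon$, so assume this inequality.

Define the seminorms $p(h)=|E_\X h|$ and $q(\eta)=L_{\Phi^{-1}}|E_\Y\eta|$. For $u,\tilde u\in T$, the last term of \eqref{eq:error} gives
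\begin{equation}\label{eq:pq}
p(u-\tilde u)\le q(F(u)-F(\tilde u))+2\epsilon',\qquad q(F(u)-F(\tilde u))\le\kappa\big(p(u-\tilde u)+2\epsilon'\big).
\end{equation}
Since $R_\Y$ is $1$-Lipschitz and $y_1\ne y_0$, we have $|E_\Y(y_1-y_0)|\ge\|y_1-y_0\|_{L^2}-2\epsilon'\ge c$. The second inequality in \eqref{eq:pq} then gives $L_{\Phi^{-1}}\le C\kappa\epsilon^{-N}$. As $\epsilon^{-1}\le(2\omega)^{2s}$, it follows that
\begin{equation}\label{eq:qbound}
q(\eta)\le C\kappa\epsilon^{-2N}\|\eta\|_{H^1}\le C\omega^M\|\eta\|_{H^1}\qquad\text{for all }\eta\in H_0^1(D).
\end{equation}

Combine \eqref{eq:pq} and \eqref{eq:qbound} with \eqref{eq:curve0} and \eqref{eq:curve1}. For $0\le l\le m$,
\begin{align*}
p\big(P_j(lt_j/m)\big)&\le t_j\big(q(\eta_j)+C\omega^{M-m}\big)+2\epsilon',\\
q\big(Z_j(lt_{j+1}/m)\big)&\le t_{j+1}\big(\kappa\,p(h_{j+1})+C\omega^{M-m}\big)+2\kappa\epsilon'.
\end{align*}
If $P$ is a polynomial of degree at most $m$, Lagrange interpolation writes $tP'(0)$ as a linear combination of the values $P(lt/m)$, with coefficients that depend only on $m$. Hence
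\begin{align*}
p(h_j)&\le C\big(q(\eta_j)+\omega^{M-m}+\epsilon'\omega^{s-j}\big),\\
q(\eta_j)&\le C\big(\kappa\,p(h_{j+1})+\omega^{M-m}+\kappa\epsilon'\omega^{s-j-1}\big).
\end{align*}
Eliminate $q(\eta_j)$ and iterate over $j=0,\dots,m$. Since $h_{m+1}=0$ and $\kappa\le\omega^{1-\vartheta}$,
\[
p(h_0)\le C\sum_{j=0}^m\kappa^j\big(\epsilon'\omega^{s-j}+\omega^{M-m}\big)\le C\big(\epsilon'\omega^s+\omega^{M-\vartheta m}\big).
\]
The right side tends to zero with $\epsilon$. On the other hand, $R_\X$ is $1$-Lipschitz and reconstructs both $u_0$ and $u_0+t_0h_0$ to within $\epsilon'$. Therefore
\[
p(h_0)\ge\|h_0\|_{L^2}-2c_m^{-1}\epsilon'\omega^s.
\]
By \eqref{eq:h0}, the last two bounds are incompatible for small $\epsilon$.
\end{proof}

\begin{remark}
The encoders in (i) are orthogonal in $L^2$ for inputs and in $H^1$ for outputs. By (ii), no reweighting of polynomial gain improves the exponent obtained with this choice. Some restriction on the encoders is necessary, since the nonlinear encoder $E_\X\circ F^{-1}$ would remove the problem. We do not optimize the latent dimension or the network size in (i). The measure in (ii) is specially constructed, and we do not claim the lower bound for Gaussian inputs, or when only the decoded errors are controlled.
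\end{remark}

\section{An example with analytic coefficients}\label{sec:example}

In this section, we show that the Gevrey order one is the true threshold in Theorem \ref{thm:no}. Let $D$ be the unit ball and $u_0\equiv1$, so that $y_0=(1-|x|^2)/(2n)$. Then
\[
-nV_0=x\cdot\nabla+n.
\]
This operator multiplies a homogeneous polynomial of degree $k$ by $k+n$. In a power series norm it therefore controls every first derivative, a fact familiar from Fuchsian equations \cite{BG}. It remains to find such a norm that also suits the Dirichlet problem.

Let $[p]$ be the norm of $p$ in $L^2(\partial D)$, with normalized surface measure. For $\nu\in\{n,n+1\}$, let $\A^\nu$ be the Hilbert space of series $h=\sum_{k\ge0}p_k$, with $p_k$ a real homogeneous polynomial of degree $k$, such that
\[
\|h\|_{\A^\nu}^2=\sum_{k\ge0}4^k(k+n)^{2\nu}[p_k]^2<\infty.
\]
We use the classical decomposition of a homogeneous polynomial of degree $k$ as $\sum_j|x|^{2j}H_{k-2j}$, where $H_l$ is harmonic and homogeneous of degree $l$ \cite[Chapter 5]{ABR}. The terms are orthogonal on $\partial D$. Expansions of this kind were used for Dirichlet problems with entire data in \cite{KS}.

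\begin{lemma}\label{lem:analytic}
The following statements hold.
\begin{itemize}
\item[\rm(a)] The elements of $\A^\nu$ are real analytic near $\overline D$. The inclusions $\G^\sigma\subset\A^\nu\subset C^k(\overline D)$ are continuous for all $0<\sigma<1$ and $k\ge0$.
\item[\rm(b)] Multiplication $\A^n\times\A^n\to\A^n$ and the derivatives $\partial_i:\A^{n+1}\to\A^n$ are bounded.
\item[\rm(c)] The inverse of the Dirichlet Laplacian is bounded from $\A^n$ to $\A^{n+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The homogeneous polynomials of degree $k$ form a rotation invariant subspace of $L^2(\partial D)$ of dimension at most $(k+n)^{n-1}$. On the diagonal, its reproducing kernel equals its dimension. The eigenvalues of the spherical Laplacian on it have modulus at most $k(k+n-2)$. Thus each such polynomial $p$ satisfies
\begin{equation}\label{eq:poly}
\|p\|_{L^\infty(D)}\le(k+n)^{(n-1)/2}[p],\qquad[\partial_ip]\le\sqrt2\,(k+n)[p].
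\end{equation}
Consequently,
\[
\|\partial^\alpha h\|_{L^\infty(D)}\le\sum_k2^{-k}\big(\sqrt2(k+n)\big)^{|\alpha|}\|h\|_{\A^\nu}\le C^{|\alpha|+1}|\alpha|!\,\|h\|_{\A^\nu}.
\]
Conversely, let $h\in\G^\sigma$ with $\sigma<1$. Its Taylor series at zero converges to $h$ on $D$, and its homogeneous terms satisfy $[p_k]\le C^{k+1}(k!)^{\sigma-1}\|h\|_{\G^\sigma}$. This proves (a).

The bound for $\partial_i$ follows from \eqref{eq:poly}. For two series $\sum p_k$ and $\sum q_l$, and for $k\le l$,
\[
2^{k+l}(k+l+n)^n[p_kq_l]\le2^n\big(2^k\|p_k\|_{L^\infty(D)}\big)\big(2^l(l+n)^n[q_l]\big).
\]
By \eqref{eq:poly} and the Cauchy--Schwarz inequality, $\sum_k2^k\|p_k\|_{L^\infty(D)}\le C\|\sum p_k\|_{\A^n}$. The terms with $k>l$ are symmetric, and Young's convolution inequality proves (b).

For (c), write $g\in\A^n$ as $\sum_{j,l\ge0}|x|^{2j}H_{j,l}$, with $H_{j,l}$ harmonic and homogeneous of degree $l$. Put $g_{j,l}=2^{2j+l}(2j+l+n)^n[H_{j,l}]$, so that $\|g\|^2_{\A^n}=\sum g_{j,l}^2$. For finite sums, the solution of $-\Delta y=g$ with zero boundary values is
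\[
y=\sum_{j,l}\frac{H_{j,l}}{c_{j,l}}-\sum_{j,l}\frac{|x|^{2j+2}H_{j,l}}{c_{j,l}},\qquad c_{j,l}=(2j+2)(2j+2l+n)\ge2(j+1)(2j+l+n).
\]
The terms of the second sum are orthogonal in $\A^{n+1}$, with norms at most $Cg_{j,l}$. The squared $\A^{n+1}$ norm of the first sum is at most
\[
\sum_l\Big(\sum_j\frac{g_{j,l}}{2(j+1)}\Big)^2\le C\sum_{j,l}g_{j,l}^2.
\]
Density of the finite sums and (a) complete the proof.
\end{proof}

\begin{theorem}\label{thm:yes}
Let $D$ be the unit ball in $\R^n$, $n\ge2$. Define the Hilbert spaces
\[
\X=\A^{n+1},\qquad\Y=\{y\in H_0^1(D):\Delta y\in\A^n\},\quad\|y\|_\Y=n\|\Delta y\|_{\A^n}.
\]
Then $\G^\sigma\subset\X\subset\mathcal D'(D)$ continuously for every $0<\sigma<1$. For every $\theta\in(0,1)$ there is an open ball $B\subset\X$, centered at the constant $1$, such that $F(B)$ is open in $\Y$ and
\[
(1-\theta)\|u-\tilde u\|_\X\le\|F(u)-F(\tilde u)\|_\Y\le(1+\theta)\|u-\tilde u\|_\X\qquad\text{for all }u,\tilde u\in B.
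\]
\end{theorem}

\begin{proof}
The inclusions follow from Lemma \ref{lem:analytic}(a). By part (c) of that lemma, $\Y$ embeds continuously in $\A^{n+1}$. By part (b),
\[
\mathcal N(u,y)=u\Delta y+\nabla u\cdot\nabla y+1
\]
is a bounded bilinear map from $\X\times\Y$ to $\A^n$, plus a constant. It vanishes at $(1,y_0)$, where its derivative in $y$ is the isomorphism $\Delta:\Y\to\A^n$. The implicit function theorem gives a smooth solution map near $u=1$. This map is $F$, because the nearby coefficients are positive and the Dirichlet problem has a unique solution.

For $h=\sum p_k\in\X$, differentiation of $\mathcal N(u,F(u))=0$ gives
\[
n\Delta\big(F'(1)h\big)=x\cdot\nabla h+nh=\sum_k(k+n)p_k.
\]
Hence $F'(1)$ is an isometry of $\X$ onto $\Y$. On a small ball $B$, the map $F-F'(1)$ is $\theta$-Lipschitz, which gives both inequalities. The inverse function theorem shows that $F(B)$ is open.
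\end{proof}

\begin{remark}
Theorem \ref{thm:yes} verifies the bi-Lipschitz hypothesis of \cite[Section 3]{JZZ} for problem \eqref{eq:pde} on the ball, near a constant coefficient. The constants also survive a suitable linear reduction. Restrict the inputs to $B\cap(1+W)$, for any finite-dimensional $W\subset\X$, and project the outputs orthogonally onto $F'(1)W$. The reduced map is again a $\theta$-Lipschitz perturbation of an isometry, so it has the constants $1\pm\theta$ in every dimension. The proof uses the geometry of the ball, and we do not know whether comparable norms exist on the square.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{Alessandrini} G. Alessandrini. An identification problem for an elliptic equation in two variables. \emph{Ann. Mat. Pura Appl.}, 145:265--295, 1986.
\bibitem{Ardizzone} L. Ardizzone et al. Analyzing inverse problems with invertible neural networks. In \emph{ICLR}, 2019.
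\bibitem{Arora} R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In \emph{ICLR}, 2018.
\bibitem{ABR} S. Axler, P. Bourdon, and W. Ramey. \emph{Harmonic Function Theory}. Springer, second edition, 2001.
\bibitem{Bal} G. Bal. Hybrid inverse problems and redundant systems of partial differential equations. \emph{Contemp. Math.}, 615, 2014.
\bibitem{BG} M. S. Baouendi and C. Goulaouic. Cauchy problems with characteristic initial hypersurface. \emph{Comm. Pure Appl. Math.}, 26:455--475, 1973.
\bibitem{Behrmann} J. Behrmann, P. Vicol, K.-C. Wang, R. Grosse, and J.-H. Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. In \emph{AISTATS}, 2021.
\bibitem{Bhattacharya} K. Bhattacharya, B. Hosseini, N. B. Kovachki, and A. M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.}, 7:121--157, 2021.
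\bibitem{Bonito} A. Bonito, A. Cohen, R. DeVore, G. Petrova, and G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. \emph{SIAM J. Math. Anal.}, 49:1570--1592, 2017.
\bibitem{BK} L. Boutet de Monvel and P. Kr\'ee. Pseudo-differential operators and Gevrey classes. \emph{Ann. Inst. Fourier}, 17:295--323, 1967.
\bibitem{Dinh} L. Dinh, J. Sohl-Dickstein, and S. Bengio. Density estimation using Real NVP. In \emph{ICLR}, 2017.
\bibitem{Furuya} T. Furuya, M. Puthawala, M. V. de Hoop, and M. Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393, 2024.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{Iske} M. Iske and C.-B. Sch\"onlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
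\bibitem{JinZhou} B. Jin and Z. Zhou. Error analysis of finite element approximations of diffusion coefficient identification for elliptic and parabolic problems. \emph{SIAM J. Numer. Anal.}, 59:119--142, 2021.
\bibitem{JZZ} B. Jin, Z. Zhou, and J. Zou. On the approximation of bi-Lipschitz maps by invertible neural networks. \emph{Neural Networks}, 174, 2024. Section numbers refer to arXiv:2308.09367.
\bibitem{KS} D. Khavinson and H. S. Shapiro. Dirichlet's problem when the data is an entire function. \emph{Bull. London Math. Soc.}, 24:456--468, 1992.
\bibitem{Klee} V. L. Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.}, 78:30--45, 1955.
\bibitem{KRS} H. Koch, A. R\"uland, and M. Salo. On instability mechanisms for inverse problems. \emph{Ars Inven. Anal.}, 2021.
\bibitem{Koehler} F. Koehler, V. Mehta, and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. In \emph{ICML}, 2021.
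\bibitem{Komatsu} H. Komatsu. Ultradifferentiability of solutions of ordinary differential equations. \emph{Proc. Japan Acad. Ser. A}, 56:137--142, 1980.
\bibitem{Lax} P. D. Lax. Asymptotic solutions of oscillatory initial value problems. \emph{Duke Math. J.}, 24:627--646, 1957.
\bibitem{LinLin} C.-L. Lin and Y.-H. Lin. Global recovery of a scalar diffusivity from a single final state. arXiv:2610.32063, 2026.
\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018.
\bibitem{MN} C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10:271--290, 1957.
\bibitem{NP} R. Nickl and G. P. Paternain. On some information-theoretic aspects of non-linear statistical inverse problems. In \emph{Proc. ICM}, 2022.
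\bibitem{NGW} R. Nickl, S. van de Geer, and S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8:374--413, 2020.
\bibitem{Richter} G. R. Richter. An inverse problem for the steady state diffusion equation. \emph{SIAM J. Appl. Math.}, 41:210--221, 1981.
\bibitem{Teshima} T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, and M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In \emph{NeurIPS}, 2020.
\bibitem{Verine} A. Verine, B. Negrevergne, F. Rossi, and Y. Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.
\end{thebibliography}

\end{document}
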